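\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathAlphabet{\mathcal}{OMS}{cmsy}{m}{n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Risk Aversion Threshold for the DARPA Network Challenge Game\\ on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitnis, Hajiaghayi, Katz and Mukherjee modeled the \emph{DARPA Network Challenge} as a game in which the vertices of a graph form groups. A group finds the balloon with probability proportional to the number of vertices it covers, the prize is shared equally, and an amount $x$ of money has utility $x^{1-r}$, where $0<r<1$ is the \emph{risk aversion factor}. They proved that in a regular graph every equilibrium has a group covering a constant fraction of the vertices, whatever the value of $r$.

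We ask how risk-averse the players must be for this to happen in a sparse but irregular network, and we find a sharp threshold. A constant fraction is guaranteed in trees if and only if $r>\log_2\frac43$, and in planar graphs if and only if $r>\log_2\frac32$. Every proper minor-closed class has a threshold $r_t=\log_2\frac{2t+2}{t+2}$, for an explicit integer $t\geq0$. At and below the threshold, the guaranteed fraction for $n$ players is $\Theta(1/\log n)$. Above it, the fraction is $\Theta(1/\log\min\{n,2/(r-r_t)\})$. The implied constants depend only on the class and on a compact subinterval of $(0,1)$ containing $r$. For arbitrary graphs and fixed $r$ the fraction is $\Theta(1/\sqrt n)$. These results hold whether or not a player may defect to an empty group, which also settles the open problem of Chitnis et al.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agency that wants a large region searched quickly can announce a prize and let the public organize itself. Two forces then shape the teams. An extra member improves the chance of winning, and also takes a share of the prize. Risk-averse people value the better odds more, so one expects them to form larger teams. In this paper we show that on sparse networks this effect has a critical point, and we locate it exactly.\\

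\textbf{The DARPA Network Challenge:} In 2009 DARPA offered a prize to the first team to locate ten balloons placed across the United States~\cite{pickard}. Chitnis, Hajiaghayi, Katz and Mukherjee~\cite{chkm} proposed a game based on this event and studied how much of the space a single group covers in equilibrium. For Euclidean space of fixed dimension and for regular graphs, they showed that a richest group covers a constant fraction. The risk aversion factor $r$ affects the constant, but every $r\in(0,1)$ gives one. For irregular graphs they proved only negative results. A richest group may cover very little. If nobody may leave a group to work alone, then all groups may cover very little, and they asked whether this restriction is needed.

Social networks are typically sparse and far from regular. This suggests a different question: \emph{given a class of sparse networks, how risk-averse must the players be so that every equilibrium has a group covering a constant fraction of the vertices?}\\

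\textbf{Our Results:} For a proper minor-closed class, let $t$ be the largest integer such that the class contains all disjoint unions of complete bipartite graphs $K_{t,d}$, $d\geq1$. We take $t=0$ if there is no such positive integer. We prove that a constant fraction is guaranteed if and only if
\[
r>r_t:=\log_2\frac{2t+2}{t+2}.
\]
The same holds for some classes that are not minor-closed, such as the $t$-degenerate graphs.

\begin{center}
\begin{tabular}{l|c}
Class & Threshold\\ \hline
bounded degree & $0$\\
trees, forests, outerplanar graphs & $\log_2\frac43\approx0.415$\\
planar graphs, graphs on a fixed surface & $\log_2\frac32\approx0.585$\\
treewidth, degeneracy or arboricity at most $t$; no $K_{t+2}$ minor \ ($t\geq1$) & $\log_2\frac{2t+2}{t+2}$
\end{tabular}
\end{center}

Theorem~\ref{thm:main} gives the guaranteed fraction up to a constant factor on both sides of the threshold. It is $\Theta(1/\log n)$ for $r\leq r_t$ and $\Theta(1/\log\min\{n,2/(r-r_t)\})$ for $r>r_t$, uniformly for $r$ in any compact subinterval of $(0,1)$. Without sparsity there is no threshold: the guarantee is $\Theta(1/\sqrt n)$ for every fixed $r$ (Theorem~\ref{thm:general}). In all our examples no player gains by working alone, so the restriction in~\cite{chkm} is not needed.

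The value of $r_t$ has a short informal explanation. A typical player covers at least one vertex of low degree, namely itself, and at most $t$ vertices of high degree. Among many similar groups, two must have almost no low-degree vertices in common. Merging them multiplies the coverage by roughly $\frac{t+2}{t+1}$ or more, while halving each share divides the utility by $2^{1-r}$. The two factors are equal at $r=r_t$.\\

\textbf{Related Work:} The closest work is~\cite{chkm}. We know of no earlier lower bound on the coverage in its game on general graphs, trees or planar graphs. Lemma~\ref{lem:defect} below is the argument of~\cite{chkm}, applied to any two groups and not only to a richest one. The lower bounds of~\cite{chkm} use only defections, whereas our threshold comes from merges. Pickard et al.~\cite{pickard} and Cebrian et al.~\cite{cebrian} study recruitment incentives for the Challenge, which we do not model.

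All members of a group receive the same utility, so the game is a hedonic game with the common ranking property of Farrell and Scotchmer~\cite{fs}. Caskurlu and Kizilkaya~\cite{ck} study existence, complexity and total utility of stable partitions in such games. We are concerned instead with coverage. On the graph-theoretic side, complete bipartite subgraphs also govern the defective colouring of sparse classes, as shown by Ossona de Mendez, Oum and Wood~\cite{oow}. The counting argument in our Lemma~\ref{lem:types}(b) is adapted from the proof of their Lemma~2.2.\\

\textbf{Organization of the paper:} Section~\ref{sec:model} recalls the model. Section~\ref{sec:general} shows that groups of similar efficiency must overlap, and resolves the case of general graphs. Section~\ref{sec:sparse} proves the lower bounds for sparse graphs. Section~\ref{sec:threshold} constructs matching equilibria and derives the threshold. It also shows that the threshold disappears if arbitrary sets of players may deviate together.

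\section{The Model}
\label{sec:model}

We use the graph model of~\cite{chkm}. There is one player at each vertex of a finite simple graph $G=(V,E)$. A set $S$ of players \emph{covers} its closed neighborhood $N[S]$. We write $f(S)=|N[S]|$ and $f(v)=|N[v]|$. Throughout, $0<r<1$ and
\[
\alpha=1-r,\qquad \beta=\sqrt\alpha,\qquad \sigma=2^\alpha-1 .
\]
Note that $0<\sigma\leq\alpha<1$. The players are partitioned into \emph{groups}. With prize $M$, a member of group $S$ has expected utility $(M/|S|)^{\alpha}f(S)/|V|$. We drop the common factor and put
\[
u(S)=\frac{f(S)}{|S|^\alpha},\qquad y(S)=\frac{f(S)}{|S|}\geq1 .
\]
We call $y(S)$ the \emph{yield} of $S$. The words \emph{richest} and \emph{poorest} refer to $u$. Two actions are available.
\begin{enumerate}
\item Two groups \emph{merge} if all their members strictly gain.
\item A player \emph{defects} to another group if both the player and that group strictly gain.
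\end{enumerate}
A partition is a \emph{Nash Equilibrium} if neither action is possible. Equivalently,
\begin{equation}
\label{eq:nash}
u(S\cup X)\leq\max\{u(S),u(T)\}
\end{equation}
whenever $S\neq T$ are groups and $X$ is either $T$ or a single member of $T$. An equilibrium is \emph{individually rational} if $f(v)\leq u(T)$ for every group $T$ and every $v\in T$, that is, if nobody gains by defecting to an empty group. Our lower bounds apply to all equilibria, and all equilibria we construct are individually rational.

A partition is \emph{core stable} if no nonempty set of players can form a new group in which all of them strictly gain. Such a partition is an individually rational Nash Equilibrium. One is obtained by repeatedly removing a set of remaining players that maximizes $u$~\cite{fs}, so equilibria exist.

Given an equilibrium, $F$ denotes the largest number of vertices covered by one group. For a family $\cT$ of groups, $|\cT|$ is the number of groups and $\|\cT\|=\sum_{T\in\cT}|T|$ is the number of players. All graph classes are assumed to contain the one-vertex graph.

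\begin{definition}
The \textbf{\emph{guarantee}} $\phi_\cG(n,r)$ of a class $\cG$ is the minimum of $F/|V|$ over all graphs in $\cG$ with at most $n$ vertices and all their Nash equilibria.
\end{definition}

We verify equilibria with the following two tests.

\begin{lemma}
\label{lem:tests}
Let $S$ and $X$ be disjoint nonempty sets of players.
\begin{enumerate}
\item[(a)] If $|N[X]\setminus N[S]|\leq\sigma f(S)\min\{1,|X|/|S|\}$, then $u(S\cup X)\leq u(S)$.
\item[(b)] $u(S\cup X)\leq u(S)+u(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $(1+z)^\alpha$ is concave and increasing, so $(1+z)^\alpha\geq1+\sigma\min\{1,z\}$ for $z\geq0$. Taking $z=|X|/|S|$ gives (a). Part (b) follows from $f(S\cup X)\leq f(S)+f(X)$.
\end{proof}

\section{The General Graph Case}
\label{sec:general}

In this section $G$ is arbitrary. We first bound what a player can offer to a group that is at least as rich as its own.

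\begin{lemma}
\label{lem:defect}
Let $S$ and $T$ be groups of a Nash Equilibrium, possibly equal, with $u(T)\leq u(S)$. Then $|N[v]\setminus N[S]|\leq\alpha\,y(S)$ for every $v\in T$.
\end{lemma}
\begin{proof}
This is trivial if $S=T$. Otherwise $u(S\cup\{v\})\leq u(S)$ by~\eqref{eq:nash}, and so
\[
1+\frac{|N[v]\setminus N[S]|}{f(S)}\leq\Big(1+\frac1{|S|}\Big)^\alpha\leq1+\frac\alpha{|S|}. \qedhere
\]
\end{proof}

A single richest group says little about an irregular graph, because its yield may be huge. We therefore compare only groups of similar yield. For $j\geq0$, let \emph{band} $j$ consist of the groups with $\beta^{-j}\leq y(T)<\beta^{-j-1}$.

\begin{lemma}
\label{lem:overlap}
Let $S$ and $T$ be groups of a Nash Equilibrium that lie in the same band, with $u(T)\leq u(S)$. Then $|N[T]\cap N[S]|\geq(1-\beta)f(T)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:defect}, $|N[T]\setminus N[S]|\leq\alpha y(S)|T|\leq(\alpha/\beta)\,y(T)|T|=\beta f(T)$.
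\end{proof}

A vertex of small degree is covered by few groups. Overlap thus limits the number of players.

\begin{lemma}
\label{lem:count}
Every nonempty family $\cT$ of groups of a Nash Equilibrium satisfies
\[
\|\cT\|\leq\frac1{(1-\beta)^2}\,\max_{S\in\cT}\sum_{w\in N[S]}\min\{f(w),|\cT|\}.
\]
\end{lemma}
\begin{proof}
Let $\cT_j$ be the part of $\cT$ in band $j$. If it is nonempty, let $S$ be a richest group in it. The groups are disjoint, so a vertex $w$ is covered by at most $f(w)$ of them. Lemma~\ref{lem:overlap} gives
\[
(1-\beta)\beta^{-j}\|\cT_j\|\leq(1-\beta)\sum_{T\in\cT_j}f(T)\leq\sum_{T\in\cT_j}|N[T]\cap N[S]|\leq\sum_{w\in N[S]}\min\{f(w),|\cT|\}.
\]
Multiply by $\beta^j/(1-\beta)$ and sum over $j\geq0$.
\end{proof}

This determines the guarantee for general graphs. For $t=1$ the graph in the next proof is the graph $G_{k,k}$ of~\cite{chkm}, but we partition it differently.

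\begin{theorem}
\label{thm:general}
Let $\cG$ be the class of all graphs. For every $r\in(0,1)$ and $n\geq1$,
\[
\frac{1-\sqrt{1-r}}{\sqrt n}\ \leq\ \phi_\cG(n,r)\ \leq\ \frac{\lceil1/(2^{1-r}-1)\rceil}{\lfloor\sqrt n\rfloor}.
\]
The same bounds hold if only individually rational equilibria are counted.
\end{theorem}
\begin{proof}
Every vertex belongs to a group, so $f(w)\leq F$ for all $w$. Applying Lemma~\ref{lem:count} to all groups gives $|V|\leq F^2/(1-\beta)^2$, which is the lower bound.

For the upper bound put $t=\lceil1/\sigma\rceil-1\geq1$ and $k=\lfloor\sqrt n\rfloor-t$. If $k<1$ the bound is at least $1$, so assume $k\geq1$. Take $k$ disjoint copies of $K_{t,k}$, each with $t$ \emph{hubs} and $k$ \emph{leaves}, and join all $tk$ hubs into a clique. There are $k(k+t)\leq n$ vertices. Each hub forms a group by itself. For $1\leq i\leq k$, the $i$-th leaves of the $k$ copies form a group. Every group covers all hubs and exactly $k$ leaves, so $F/|V|=(t+1)/(k+t)$, as required.

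We check~\eqref{eq:nash}. If $S$ is a single hub, any $X$ adds at most $k\leq\sigma f(S)$ vertices, and Lemma~\ref{lem:tests}(a) applies. If $T$ is a single hub, then $S\cup X=S\cup T$, and we exchange the roles of $S$ and $T$. If both groups consist of leaves, then $X$ adds $|X|\leq\sigma(t+1)|X|=\sigma f(S)|X|/|S|$ vertices, and Lemma~\ref{lem:tests}(a) applies again. Finally, a leaf alone has utility $t+1$, and its group has utility $(t+1)k^r$. So the equilibrium is individually rational.
\end{proof}

\section{The Sparse Graph Case}
\label{sec:sparse}

The form of sparsity that matters here is that few players have more than $t$ neighbors in a given set. We allow a bounded set of exceptional vertices, in order to include classes such as apex graphs. Write $x_+=\max\{x,0\}$.

\begin{definition}
\label{def:type}
Let $t\geq0$ be an integer and let $K\geq1$. A graph is \textbf{\emph{$(t,K)$-sparse}} if it has a set $Z$ of at most $K$ vertices such that
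\begin{equation}
\label{eq:sparse}
\sum_{v\in V}\big(|N[v]\cap W|-t\big)_+\leq K|W|\qquad\text{for all }W\subseteq V\setminus Z .
\end{equation}
A class has \textbf{\emph{type}} $t$ if all its graphs are $(t,K)$-sparse for one value of $K$ and, when $t\geq1$, it contains every finite disjoint union of graphs $K_{t,d}$ with $d\geq1$.
\end{definition}

\begin{lemma}$[\star]$\footnote{A star marks a statement that is proved in the Appendix.}
\label{lem:types}
\begin{enumerate}
\item[(a)] Let $t\geq1$. If every subgraph $H$ of $G$ has at most $t|V(H)|$ edges, then $G$ is $(t,2t)$-sparse.
\item[(b)] Let $\cG$ be closed under subgraphs. Suppose there is a constant $c$ such that $|E(H)|\leq c|V(H)|$ whenever a graph of $\cG$ arises from $H$ by subdividing each edge at most once. Then $\cG$ has type $t$, where $t$ is the largest integer such that $\cG$ contains all finite disjoint unions of graphs $K_{t,d}$ (and $t=0$ if there is no such positive integer).
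\end{enumerate}
\end{lemma}

By (a), the $t$-degenerate graphs and the graphs of arboricity at most $t$ have type $t$. The hypothesis of (b) holds for graphs of bounded degree, which have type $0$. It holds for every proper minor-closed class, since such a class has bounded average degree~\cite{mader}. Thus forests and outerplanar graphs have type $1$, and the graphs embeddable in a fixed surface have type $2$. For $t\geq1$, the graphs of treewidth at most $t$ and the graphs with no $K_{t+2}$ minor have type $t$.

For the rest of this section we fix a $(t,K)$-sparse graph and a Nash Equilibrium in it. We also fix a compact interval $J\subset(0,1)$ containing $r$. Implied constants depend only on $t$, $K$ and $J$. For arbitrary $W,T\subseteq V$ put
\[
e_W(T)=\sum_{v\in T}\big(|N[v]\cap(W\setminus Z)|-t\big)_+ .
\]
This is additive in $T$, and by~\eqref{eq:sparse}
\begin{equation}
\label{eq:excess}
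e_W(V)\leq K|W|,\qquad |N[T]\cap W|\leq t|T|+K+e_W(T).
\end{equation}
Let $Q=2(t+K)/(1-\beta)$. The next lemma shows that the degree sequence lies below a hyperbola whose scale is $F$.

\begin{lemma}
\label{lem:degrees}
\begin{enumerate}
\item[(a)] For $q\geq Q$, the groups of yield at least $q$ contain $O(F/q)$ players in total.
\item[(b)] For $d\geq2Q$, the number of vertices with $f(v)\geq d$ is $O(F/d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\cT_j$ be the family of groups in band $j$ with yield at least $q$, and suppose it is nonempty. Let $S$ be a richest group in $\cT_j$ and let $W=N[S]$. For $T\in\cT_j$, Lemma~\ref{lem:overlap} and~\eqref{eq:excess} give
\[
(1-\beta)f(T)\leq(t+K)|T|+e_W(T)\leq\tfrac12(1-\beta)f(T)+e_W(T).
\]
Hence $\sum_{T\in\cT_j}f(T)\leq2KF/(1-\beta)$, and so $\|\cT_j\|\leq2KF\beta^j/(1-\beta)$. Only bands with $\beta^j<1/(\beta q)$ occur. Summing over them gives $O(F/q)$.

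(b) By (a), there are $O(F/d)$ players in groups of yield at least $d/2$. If other groups exist, let $S$ be a richest one among them and let $W=N[S]$. Suppose $v$ is in one of these other groups and $f(v)\geq d$. Lemma~\ref{lem:defect} gives $|N[v]\cap W|\geq d/2$. Therefore $e_W(\{v\})\geq d/2-t-K\geq d/4$. Since $e_W(V)\leq KF$, there are at most $4KF/d$ such vertices.
\end{proof}

Combining this with Lemma~\ref{lem:count} bounds the number of players in any family of few groups or of small groups.

\begin{lemma}
\label{lem:few}
Let $m\geq2$ and let $\cT$ be a family of groups. If $|\cT|\leq m$, or if $f(T)\leq m$ for all $T\in\cT$, then $\|\cT\|=O(F\log m)$.
\end{lemma}
\begin{proof}
Fix $S\in\cT$, and let $n_d$ be the number of $w\in N[S]$ with $f(w)\geq d$. Then
\[
\sum_{w\in N[S]}\min\{f(w),|\cT|\}=\sum_{d=1}^{|\cT|}n_d .
\]
We have $n_d=O(F/d)$ for all $d\geq1$. For $d\geq2Q$ this is Lemma~\ref{lem:degrees}(b), and for smaller $d$ it follows from $n_d\leq F$. If $|\cT|\leq m$, the sum is therefore $O(F\log m)$.

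Suppose instead that $f(S)\leq m$. Then $n_d\leq m$, so the terms with $d\leq F/m$ contribute at most $F$. The terms with $F/m<d\leq F$ contribute $O(F\log m)$, and $n_d=0$ for $d>F$. In both cases Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:log}
In every Nash Equilibrium of a $(t,K)$-sparse graph with $|V|\geq2$, some group covers an $\Omega(1/\log|V|)$ fraction of the vertices.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:few} to the family of all groups, with $m=|V|$.
\end{proof}

So far we have used only defections. We now use merges. Put
\begin{equation}
\label{eq:delta}
\delta=\frac{t+2}{t+1}-2^\alpha=2^{1-r_t}-2^{1-r}.
\end{equation}
Then $\delta>0$ exactly when $r>r_t$. In that case $\delta<1$, and the mean value theorem gives
\begin{equation}
\label{eq:mvt}
\tfrac12(r-r_t)\leq\delta\leq2(r-r_t).
\end{equation}
The idea of the next proof is that, apart from a controlled number of players, everybody lies in one of $\mathrm{poly}(1/\delta)$ groups.

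\begin{theorem}
\label{thm:above}
Let $r>r_t$. In every Nash Equilibrium of a $(t,K)$-sparse graph, some group covers an $\Omega\big(1/\log\frac2{r-r_t}\big)$ fraction of the vertices.
\end{theorem}
\begin{proof}
Put $\eta=\delta/8$ and $k=\max\{2Q,1/\eta\}=O(1/\eta)$. By~\eqref{eq:mvt} it suffices to show that $|V|=O(F\log(1/\eta))$. Let $W=\{v:f(v)\geq k\}$. By Lemma~\ref{lem:degrees}(b), $|W|=O(\eta F)$. Call a group $T$ \emph{plain} if
\[
\text{(i) }\ y(T)<Q,\qquad\text{(ii) }\ |T|\geq K/\eta,\qquad\text{(iii) }\ e_W(T)+|T\cap W|\leq\eta|T| .
\]

We first count the players in the other groups. The groups violating (i) contain $O(F)$ players, by Lemma~\ref{lem:degrees}(a). A group that satisfies (i) and violates (ii) covers at most $QK/\eta$ vertices. By Lemma~\ref{lem:few}, such groups contain $O(F\log(1/\eta))$ players. The groups violating (iii) contain at most $(K+1)|W|/\eta=O(F)$ players, by~\eqref{eq:excess}.

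Now let $T$ be plain, and put $R(T)=N[T]\setminus W$. By (iii), $|R(T)|\geq(1-\eta)|T|$. By (ii), (iii) and~\eqref{eq:excess}, $|N[T]\cap W|\leq(t+2\eta)|T|$. Hence
\begin{equation}
\label{eq:private}
\frac{|R(T)|}{f(T)}\geq\frac{1-\eta}{t+1+\eta}\geq\frac{1-2\eta}{t+1}.
\end{equation}
For integers $i,j\geq0$, let \emph{cell} $(i,j)$ consist of the plain groups with
\[
F(1+\eta)^{-i-1}<f(T)\leq F(1+\eta)^{-i},\qquad(1+\eta)^j\leq y(T)<(1+\eta)^{j+1}.
\]
Within a cell, coverages differ by a factor of at most $1+\eta$, and sizes by a factor of at most $(1+\eta)^2$.

We claim that each cell has at most $1+k/\eta$ groups. Suppose some cell has more, and let $T$ be a poorest group in it. Each vertex of $R(T)$ is covered by fewer than $k$ groups. By averaging, another group $S$ of the cell covers at most $\eta|R(T)|$ vertices of $R(T)$. Using~\eqref{eq:private} and~\eqref{eq:delta},
\[
\frac{f(S\cup T)}{f(S)}\geq1+\frac{(1-\eta)(1-2\eta)}{(1+\eta)(t+1)}\geq1+\frac{1-4\eta}{t+1}\geq2^\alpha+\delta-4\eta=2^\alpha+4\eta .
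\]
On the other hand,
\[
\Big(\frac{|S\cup T|}{|S|}\Big)^\alpha\leq\big(1+(1+\eta)^2\big)^\alpha\leq(2+3\eta)^\alpha\leq2^\alpha+3\eta .
\]
Thus $u(S\cup T)>u(S)\geq u(T)$, contradicting~\eqref{eq:nash}. This proves the claim.

By (i), only $O(1/\eta)$ values of $j$ occur. So there are $O(\eta^{-3})$ plain groups for each value of $i$. Let $i_0=O(\eta^{-2})$ be the least integer with $(1+\eta)^{-i_0}\leq\eta^4$. Since $|T|\leq f(T)$, the number of players in cells with $i\geq i_0$ is at most
\[
O(\eta^{-3})\sum_{i\geq i_0}F(1+\eta)^{-i}=O(F).
\]
The cells with $i<i_0$ contain $O(\eta^{-5})$ groups. By Lemma~\ref{lem:few}, these groups contain $O(F\log(1/\eta))$ players.
\end{proof}

\section{The Threshold}
\label{sec:threshold}

We now show that Theorems~\ref{thm:log} and~\ref{thm:above} are tight. Lemma~\ref{lem:degrees} suggests looking at graphs whose degrees follow a hyperbola. Fix $t\geq1$ and an integer $L\geq1$, and put
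\[
\lambda=\big\lceil e^{8(t+1)/\sigma}\big\rceil,\qquad p=\max\{3,\lceil1/r\rceil\},\qquad D=\lambda^L,\qquad P=D^p .
\]
For each integer $a$ with $P/D<a\leq P$, take a \emph{block} isomorphic to $K_{t,\lfloor P/a\rfloor}$. Call the $t$ vertices on one side its \emph{hubs}, and the $\lfloor P/a\rfloor$ vertices on the other side its \emph{leaves}. Let $G_L$ be the disjoint union of the blocks. We allow extra edges between hubs, provided each hub is adjacent to at most two other hubs. For $t=1$, a path through all the hubs makes $G_L$ a tree.

There are two kinds of groups.
\begin{itemize}
\item For $1\leq i<D$, the group $T_i$ consists of the $i$-th leaf of every block with $a\leq P/i$. These groups are on \emph{level} $0$.
\item For $1\leq j\leq L$ and $1\leq b\leq t$, the group $H_{j,b}$ consists of the $b$-th hub of every block with $P/\lambda^j<a\leq P/\lambda^{j-1}$. These groups are on \emph{level} $j$.
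\end{itemize}
These groups partition the vertices of $G_L$.

\begin{lemma}
\label{lem:construction}
The graph $G_L$ has at most $D^{p+1}$ vertices, and each group covers at most a $4/L$ fraction of them. If $16D\delta\leq\alpha r$, with $\delta$ as in~\eqref{eq:delta}, then the groups form an individually rational Nash Equilibrium. In particular this holds for every $L$ when $r\leq r_t$.
\end{lemma}
\begin{proof}
We begin with the sizes and coverages. The group $T_i$ has size $s_i=\lfloor P/i\rfloor-P/D$, which is positive since $P\geq D^3$. Moreover
\[
f(T_i)=(t+1)s_i,\qquad u(T_i)=(t+1)s_i^r\leq(t+1)P^r .
\]
For $i+1<D$ we have $s_i-s_{i+1}\geq\frac P{i(i+1)}-1$ and $s_i\leq P/i$. Hence
\begin{equation}
\label{eq:ratio}
\frac{s_{i+1}}{s_i}\leq1-\frac1{i+1}+\frac iP\leq1-\frac1{2D}.
\end{equation}

The group $H_{j,b}$ has size $h_j=(\lambda-1)P/\lambda^j\leq P/\lambda^{j-1}$. Put $B=P\ln\lambda$. Our choice of $\lambda$ gives $\sigma\ln\lambda\geq8(t+1)$, and in particular $\ln\lambda\geq16$ and $\lambda^\alpha\geq16$. Comparing $\sum1/a$ with an integral shows that the blocks meeting $H_{j,b}$ have between $P(\ln\lambda-2)\geq B/2$ and $B$ leaves in total. The group covers these leaves and at most $3h_j\leq3P$ hubs. Therefore
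\begin{equation}
\label{eq:hub}
B/2\leq f(H_{j,b})\leq2B,\qquad\sigma y(H_{j,b})\geq4(t+1)\lambda^{j-1},\qquad u(H_{j,b})\geq4(t+1)P^r .
\end{equation}
Also $f(T_i)\leq(t+1)P\leq B$. So every group covers at most $2B$ vertices, while
\[
LB/2\leq|V|\leq tP+LB=P(t+\ln D)\leq PD .
\]
This proves the first sentence of the lemma.

We record three consequences.
\begin{enumerate}
\item[(A)] If $S$ is on a lower level than $T$, then $u(S)\leq u(T)/4$. If $S$ is on level $0$, this follows from~\eqref{eq:hub}. Otherwise $|S|\geq\lambda|T|$ and $f(S)\leq4f(T)$, so $u(S)\leq4\lambda^{-\alpha}u(T)$.
\item[(B)] A player $v$ in a group on level $j$ has $f(v)\leq(t+1)\lambda^j$. Indeed a leaf covers $t+1$ vertices, and a hub on level $j$ covers at most $\lambda^j+2$.
\item[(C)] A hub $v$ in a group $T$ has $f(v)\leq u(T)/4$. This follows from (B) and~\eqref{eq:hub}, since $D\leq P^r$.
\end{enumerate}
Individual rationality holds for hubs by (C), and for leaves because $t+1\leq u(T_i)$. It remains to check~\eqref{eq:nash}. Since merging is symmetric in $S$ and $T$, we check each merge in only one order.

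\emph{Case 1: $S$ is on a lower level than $T$.} For $v\in T$, Lemma~\ref{lem:tests}(b) together with (A) and (C) gives $u(S\cup\{v\})\leq u(S)+f(v)\leq u(T)$. The merge is treated in Case~2.

\emph{Case 2: $S$ is on level $j$ and $T$ is on a lower level.} For $v\in T$, (B) and~\eqref{eq:hub} give $f(v)\leq\sigma y(S)$. So $u(S\cup\{v\})\leq u(S)$ by Lemma~\ref{lem:tests}(a). Now consider the merge. If $T$ consists of hubs, then $|T|\geq\lambda|S|$, and
\[
u(S\cup T)\leq\frac{4B}{(\lambda|S|)^\alpha}\leq8\lambda^{-\alpha}u(S)\leq u(S).
\]
If $T$ consists of leaves, then $f(T)=(t+1)|T|\leq\sigma y(S)|T|$, and also $f(T)\leq(t+1)P\leq\sigma B/2\leq\sigma f(S)$. So Lemma~\ref{lem:tests}(a) applies.

\emph{Case 3: $S$ and $T$ are on the same level $j\geq1$.} They cover the same leaves and have the same size. Hence $X\subseteq T$ adds at most $3|X|\leq\sigma y(S)|X|$ vertices to $N[S]$, and Lemma~\ref{lem:tests}(a) applies.

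\emph{Case 4: $S=T_i$ and $T=T_{i'}$.} Suppose first that $i>i'$ and $X=\{v\}$. Then $s_i+1\leq s_{i'}$ by~\eqref{eq:ratio}. Each leaf covers $t+1$ vertices, so
\[
u(S\cup X)\leq(t+1)(s_i+1)^r\leq u(T).
\]
Now suppose that $i<i'$, and let $X\subseteq T$ be nonempty. Every hub covered by $X$ is covered by $S$, so $f(S\cup X)=(t+1)s_i+|X|$. Put $z=|X|/s_i$. Then $u(S\cup X)\leq u(S)$ is equivalent to
\[
g(z):=(1+z)^\alpha-1-\frac z{t+1}\geq0 .
\]
We have $g(0)=0$, $g(1)=-\delta$ and $g''\leq-\alpha r/4$ on $[0,1]$. Also $1-z\geq1/(2D)$ by~\eqref{eq:ratio}. Consequently
\[
g(z)\geq-\delta z+\frac{\alpha r}8z(1-z)\geq z\Big(\frac{\alpha r}{16D}-\delta\Big)\geq0. \qedhere
\]
\end{proof}

We can now prove the main result. By Lemma~\ref{lem:types} it applies to every proper minor-closed class, and to all the classes in the table of Section~\ref{sec:intro}.

\begin{theorem}
\label{thm:main}
Let $\cG$ be a class of type $t\geq0$, or the class of trees with $t=1$. Let $r_t=\log_2\frac{2t+2}{t+2}$, and let $J\subset(0,1)$ be a compact interval. For all $r\in J$ and $n\geq2$,
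\[
\phi_\cG(n,r)=\Theta\Big(\frac1{\log\Lambda}\Big),\qquad\text{where}\quad
\Lambda=\begin{cases}n&\text{if }r\leq r_t,\\[2pt] \min\big\{n,\frac2{r-r_t}\big\}&\text{if }r>r_t.\end{cases}
\]
The implied constants depend only on $\cG$ and $J$. The same holds if only individually rational equilibria are counted. In particular, $\inf_n\phi_\cG(n,r)>0$ if and only if $r>r_t$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorems~\ref{thm:log} and~\ref{thm:above}. They apply to trees because trees are $(1,2)$-sparse by Lemma~\ref{lem:types}(a).

If $\Lambda$ is bounded by a constant, the upper bound follows from $\phi_\cG\leq1$. This covers $t=0$, where $\Lambda\leq2/\min J$. So let $t\geq1$ and let $\Lambda$ be large. Choose the largest integer $L$ with
\[
\lambda^{(p+1)L}\leq\frac{\alpha r\Lambda}{64}.
\]
The quantities $\lambda$, $p$ and $1/(\alpha r)$ are bounded on $J$, so $L\geq1$ and $L=\Omega(\log\Lambda)$. The graph $G_L$ has at most $\Lambda\leq n$ vertices. It belongs to $\cG$ if we add no extra edges or, in the case of trees, a path through the hubs.

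If $r\leq r_t$ then $\delta\leq0$. Otherwise $\delta\leq4/\Lambda$ by~\eqref{eq:mvt}. In both cases $16D\delta\leq\alpha r$. Lemma~\ref{lem:construction} now gives an individually rational equilibrium with $F/|V|\leq4/L$.
\end{proof}

The threshold concerns the worst equilibrium, and it reflects the limited moves available to the players. If any set of players may break away together, bounded average degree suffices for every $r$. Since core stable partitions exist, every sparse graph also has a good equilibrium.

\begin{theorem}$[\star]$
\label{thm:core}
In every core stable partition of a graph with average degree $\bar d$, some group covers at least a $\frac12(2\bar d+2)^{-(1-r)/r}$ fraction of the vertices.
\end{theorem}

\section{Conclusions and Open Problems}

We have determined, up to constant factors, the coverage that the game of~\cite{chkm} guarantees on general graphs and on every proper minor-closed class. On general graphs it is of order $1/\sqrt n$ for each fixed $r$. On a class of type $t\geq1$ it changes from order $1/\log n$ to a constant as $r$ passes $\log_2\frac{2t+2}{t+2}$, and the threshold itself belongs to the logarithmic side.

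We have not optimized the constants, and the exact guarantee for trees above the threshold is open. Lemma~\ref{lem:types} does not cover every subgraph-closed class of bounded degeneracy, and we do not know whether such classes can have other thresholds. Finally, Chitnis et al.\ mention a variant in which any part of one group may defect together. Its equilibria lie between the ones studied here and the core stable partitions. It would be interesting to know whether the threshold survives in that variant.

\appendix

\section{Omitted Proofs from Sections~\ref{sec:sparse} and~\ref{sec:threshold}}

\paragraph{Proof of Lemma~\ref{lem:types}}

\begin{proof}
(a) Take $Z=\emptyset$. Given $W$, let $Y$ be the set of vertices outside $W$ with more than $t$ neighbors in $W$. Let $m_1$ be the number of edges inside $W$, and let $m_2$ be the number of edges between $W$ and $Y$. By assumption, $m_1\leq t|W|$ and $m_1+m_2\leq t|W|+t|Y|$. Since $t\geq1$, the sum in~\eqref{eq:sparse} is at most
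\[
2m_1+(m_2-t|Y|)\leq m_1+t|W|\leq2t|W| .
\]

(b) We may assume that $c$ is a positive integer. If $K_{s,d}\in\cG$ for all $d$, then $sd\leq c(s+d)$ for all $d$, and so $s\leq c$. Hence $t$ is well defined. As $\cG$ is closed under subgraphs, there is an $m$ such that no graph in $\cG$ contains $m$ disjoint copies of $K_{t+1,m}$. Given $G\in\cG$, let $Z$ be the vertex set of a maximal collection of disjoint copies. Then $|Z|\leq m(t+1+m)$, and $G-Z$ contains no $K_{t+1,m}$.

Let $W\subseteq V\setminus Z$, and let $Y$ be the set of vertices outside $W\cup Z$ with more than $t$ neighbors in $W$. Build a graph $H$ on $W$, starting with no edges. Take the vertices $v\in Y$ in turn. If two neighbors of $v$ in $W$ are not yet adjacent in $H$, join one such pair and \emph{mark} $v$. Subdividing each edge of $H$ once gives a subgraph of $G$. So every subgraph of $H$ has at most $c$ times as many edges as vertices.

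It follows that at most $c|W|$ vertices are marked. It also follows that $H$ is $2c$-degenerate, so it has at most $4^c|W|$ nonempty cliques. The neighbors in $W$ of an unmarked vertex of $Y$ form a clique of $H$ with at least $t+1$ vertices. Any $t+1$ vertices of $W$ have fewer than $m$ common neighbors in $Y$. Therefore $|Y|\leq(c+m4^c)|W|$.

Only vertices of $W\cup Y\cup Z$ contribute to the sum in~\eqref{eq:sparse}. The graph $G[W\cup Y]$ has at most $c(|W|+|Y|)$ edges, so this sum is at most
\[
|W|+2c(|W|+|Y|)+|Z||W| .
\]
This is at most $K|W|$ for a constant $K\geq m(t+1+m)$ that depends only on $c$, $t$ and $m$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:core}}

\begin{proof}
The coverages of all groups add up to at most $\sum_vf(v)=(\bar d+1)|V|$. So the groups of yield more than $2\bar d+2$ contain at most half of the players. Let $Y$ be the union of the remaining groups. Then $u(Y)\geq|Y|^r\geq(|V|/2)^r$. By core stability, some group $T\subseteq Y$ has $u(T)\geq u(Y)$. Since $u(T)=f(T)^r\,y(T)^{1-r}$, we obtain
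\[
f(T)^r(2\bar d+2)^{1-r}\geq(|V|/2)^r,
\]
which is the stated bound.
\end{proof}

\end{document}
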